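# The Price of Dependent Noise via Weighted Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of a *deterministic* design matrix in the sparse linear model $y=X\beta^\star+z$, when each $z_i$ is $\mathcal N(0,\sigma^2)$ and nothing is known about their dependence. We ask how close one $n\times p$ design can come to the minimax risk of independent noise, at all sparsity levels $k\le s$.

For $s\le\sqrt p$, we show that the smallest possible inflation of the risk, over all designs and all estimators, is of order
$$1+\log\Big(1+\frac{\log s}{\log(n/(s\log p))}\Big).$$
Dependence therefore costs only a constant when $n\ge s^{1+\alpha}\log p$, and it costs a factor $\log\log s$ when $n$ is of order $s\log p$. The optimum is attained by a design built from *weighted* unbalanced expanders, with estimators given by convex programs. When $n$ is of order $s\log p$, the best unweighted graph loses exactly the order $\sqrt{\log s}$ in squared $\ell_1$-error, and restricted isometries with $p\ge ns$ lose at least the order $s/\log p$. All the bounds are non-asymptotic.

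## 1 Introduction

This article is about high-dimensional regression in which the statistician chooses the design but knows only the marginal law of the errors. This happens when every sensor has been calibrated separately and the sensors may share unknown sources of disturbance.

In 2010, Y. de Castro [dC10] proposed *unbalanced expander graphs* as designs for the lasso and the Dantzig selector. He remarked that his bound on the noise remains valid when the errors are correlated. We ask whether expanders are the right designs for dependent errors, and how much accuracy dependence must cost.

### 1.1 The Design Problem

A *design* is a matrix $X\in\mathbb R^{n\times p}$ whose columns have $\ell_2$-norm at most one. A *graph design* is a matrix $A/\sqrt d$, where $A\in\{0,1\}^{n\times p}$ has $d$ ones in every column. These are the matrices of [dC10], rescaled. We observe
$$y=X\beta^\star+z .$$
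The law of $z$ belongs to the class $\mathcal Z$ of all laws on $\mathbb R^n$ whose $n$ marginals are $\mathcal N(0,\sigma^2)$.

The letters $c,C$ denote positive numerical constants that may change from line to line. Throughout, we assume
$$2\le s\le\sqrt p,\qquad C_0\,s\log p\le n\le p, \tag{1}$$
where $C_0$ is a sufficiently large numerical constant. We write
$$L=\log p,\qquad u_k=\log\frac n{kL},\qquad R=\frac{u_1}{u_s}=1+\frac{\log s}{u_s},\qquad M=1+\lfloor\log_2R\rfloor .$$
Note that $\log C_0\le u_s\le u_1\le L$.

**The Price of a Design**

Let $q\in\{1,2\}$. With independent errors, the best squared $\ell_q$-risk for $k$-sparse targets is of order $\sigma^2k^{2/q}L$. One design achieves it for all $k\le s$, see [BRT09, RWY11, CD13]. We therefore define the *price* of $X$ by
$$\Pi_q(X)=\max_{1\le k\le s}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal Z}\ \sup_{\|\beta^\star\|_0\le k}\ \frac{\mathbb E\|\hat\beta-\beta^\star\|_q^2}{\sigma^2k^{2/q}L}.$$

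Two features of this definition matter. First, the design is fixed before the law of the noise. A Gaussian matrix drawn independently of $z$ would neutralize the dependence, so the question belongs to deterministic designs. Second, the design does not know $k$. For one prescribed $k$, a restricted isometry with $CkL$ rows would suffice.

### 1.2 Estimation and Model Selection

**The Optimal Price**

**Theorem 1 (All Designs)** — *For $q\in\{1,2\}$,*
$$c\,(1+\log R)\le\inf_X\Pi_q(X)\le C\,(1+\log R).$$
*The same design gives the upper bound for both values of $q$.*

Thus the optimal price stays bounded if and only if $n\ge s^{1+\alpha}\log p$ for some fixed $\alpha>0$. The same quantity governs model selection. A design can find the support up to a small fraction of errors, at every level $k\le s$, when the nonzero coefficients exceed a large multiple of $\sigma\sqrt{ML}$. No design can do so at a small multiple (Theorems 4 and 5).

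Our estimators measure the residual in a sorted norm. For $r\in\mathbb R^N$, let $r_1^*\ge\dots\ge r_N^*$ be the ordered absolute values of its entries, and set
$$\|r\|_\sharp=\max_{1\le m\le N}\frac{r_1^*+\dots+r_m^*}{m\sqrt{\log(eN/m)}}. \tag{2}$$
The term $m=1$ corresponds to the bound $\|z\|_\infty\le2\sigma\sqrt{\log n}$ used in [dC10].

**Unweighted Graphs**

The optimal design gives different weights to different edges, and this cannot be avoided.

**Theorem 2 (Graph Designs)** — *Every graph design satisfies $\Pi_q(X)\ge c\sqrt R$ for $q\in\{1,2\}$. There is an $(s,1/8)$-unbalanced expander whose graph design satisfies $\Pi_1(X)\le C\sqrt R$.*

The usual designs do worse still. For $n$ of order $s\log p$ and $s$ large, our results read as follows.

| Class of designs | Best price $\Pi_1$ | Reference |
|---|---|---|
| Restricted isometries of order $s$, with $p\ge ns$ | at least $s/(2\log p)$ | Proposition 2 |
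| Nearly right-regular graphs, with $d\le n^{1/3}$ | at least $c\log s$ | Proposition 2 |
| All graph designs | of order $\sqrt{\log s}$ | Theorem 2 |
| All designs | of order $\log\log s$ | Theorem 1 |

**Earlier Work**

In 2006, E. Candès, J. Romberg and T. Tao [CRT06] proved that recovery is stable under any noise of bounded $\ell_2$-norm. Other norms are treated in [AGR15, DLR18, PJ20]. In our setting the bound of [CRT06] gives an $\ell_2$-error of order $\sigma\sqrt n$, however small $k$ is. Stacking one restricted isometry for each dyadic $k$ lowers the price to the order $\log s$.

In 2014, de Castro [dC14] showed that expander designs attain the optimal $\ell_1$-rate under independent noise. Combined with the noise bound of [dC10], his argument loses a factor $d\log n/\log p$ under dependence. This is $\log n$ when $d$ is of order $\log p$. Proposition 3.6 of the arXiv text of [dC14] states $\|X^Tz\|_\infty\le C\sigma\sqrt{\log p}$ for correlated errors too. That bound does not hold in this generality: if all the $z_i$ are equal, the entries of $X^Tz$ have variance $d\sigma^2$. Theorem 2 shows that no other estimator removes the loss.

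Correlated errors in the sequence model, where there is no design to choose, are studied in [JS97, KG23]. We know of no earlier bound on the price below the order $\log s$ when $n$ is of order $s\log p$. Nor do we know of a lower bound, valid for all designs, that exceeds the one for independent noise.

**Scope**

Our designs come from the probabilistic method, like the optimal expanders in [dC10]. Once drawn, they work for every law in $\mathcal Z$. The lower bounds of Theorems 1 and 2 use noise with exactly Gaussian marginals that need not be jointly Gaussian. The upper bounds and Proposition 2 also hold for the smaller class of jointly Gaussian laws. We do not determine the optimal price for that class.

### 1.3 Organization of the paper

Section 2 builds the weighted design and proves its uncertainty principle. Section 3 controls the noise in the norm (2). Section 4 derives oracle inequalities, which give the upper bound of Theorem 1. Section 5 proves the lower bound. Section 6 treats unweighted graphs and restricted isometries.

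## 2 Uncertainty Principle for Weighted Expanders

All our bipartite graphs have left vertex set $\{1,\dots,p\}$. We write $\Gamma(T)$ for the set of neighbors of $T$, and $\gamma_T$ for the restriction of a vector $\gamma$ to $T$.

**Definition 1** — *A bipartite graph of left degree $d$ is a $(K,\varepsilon)$-unbalanced expander if $|\Gamma(T)|\ge(1-\varepsilon)d|T|$ whenever $|T|\le K$.*

The next two lemmas are standard, and we prove them in the form we need. In the first, the parameter $w$ trades left degree against right vertices.

**Lemma 1 (Existence)** — *Let $K\ge1$, $0<\varepsilon<1$ and $1\le w\le L$. There is a $(K,\varepsilon)$-unbalanced expander $G(K,\varepsilon,w)$ whose left degree $d$ and number $N$ of right vertices are*
$$d=\Big\lceil\frac{2L}{\varepsilon w}\Big\rceil\le\frac{3L}{\varepsilon w},\qquad N=d\,\Big\lceil\frac{e^{1+w}K}\varepsilon\Big\rceil\le\frac{CKLe^w}{\varepsilon^2}.$$

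**Proof** — Split the right side into $d$ equal parts. Join each left vertex to one uniform vertex in each part, independently. Expose one by one the $jd$ edges leaving a set of size $j\le K$. Each lands on a vertex already visited with conditional probability at most $\varepsilon e^{-1-w}$. By Chernoff's bound, this happens at least $\varepsilon jd$ times with probability at most $e^{-w\varepsilon jd}\le p^{-2j}$. A union bound shows that expansion fails with probability at most $1/(p-1)$. □

The second lemma is the uncertainty principle of Berinde *et al.* [BGI⁺08], restricted to the rows in $\Gamma(T)$ as in [dC14].

**Lemma 2 (Local Uncertainty Principle)** — *Let $A$ be the $0/1$ adjacency matrix of a $(2t,\varepsilon)$-unbalanced expander of left degree $d$. Let $\gamma\in\mathbb R^p$, and let $T$ index its $t$ largest entries in magnitude. Then*
$$\|\gamma_T\|_1\le\frac1d\,\|(A\gamma)_{\Gamma(T)}\|_1+4\varepsilon\|\gamma\|_1 .$$

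**Proof** — Give the weight $|\gamma_j|$ to every edge leaving $j$, and scan $T$ by decreasing magnitude. Among the edges of the first $j$ vertices, at most $\varepsilon dj$ land on a vertex already visited. By Abel summation, such edges have total weight at most $\varepsilon d\|\gamma_T\|_1$. Hence $\|A\gamma_T\|_1\ge(1-2\varepsilon)d\|\gamma_T\|_1$.

Put $T_0=T$, and cut the other indices, by decreasing magnitude, into consecutive sets $T_1,T_2,\dots$ of size $t$ (the last may be smaller). Expansion of $T\cup T_l$ shows that at most $2\varepsilon dt$ edges go from $T_l$ to $\Gamma(T)$. Each has weight at most $\|\gamma_{T_{l-1}}\|_1/t$. Therefore
$$\|(A\gamma)_{\Gamma(T)}\|_1\ge(1-2\varepsilon)d\|\gamma_T\|_1-2\varepsilon d\|\gamma\|_1 ,$$
and the claim follows. □

**The Weighted Design**

We stack blocks of two kinds.

*Expander blocks.* Let $\Omega=\{2^{m-2}u_s:\ 0\le m<M\}\subset[1,L]$. For $w\in\Omega$ and integers $a\ge0$, set
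$$k_w=\frac{ne^{-4w}}L\ge1,\qquad\varepsilon_a=\frac{2^{-a/2}}{16(1+a)}.$$
For $0\le a\le\min(\log_2k_w,\,e^{w/2})$, take the graph $G(2^{1-a}k_w,\varepsilon_a,w)$ and let $d_{w,a}$ be its degree. The block $(w,a)$ is its adjacency matrix multiplied by
$$x_{w,a}=\frac1{2(1+a)\sqrt{M\,d_{w,a}}}.$$
These blocks contribute at most $\pi^2/24<1/2$ to the squared norm of a column. The block $(w,a)$ has at most $Cne^{-3w}(1+a)^2$ rows. Together they have at most $Cn\sum_{w\in\Omega}e^{-3w/2}\le n/2$ rows, since $C_0$ is large.

*Dense blocks.* These serve only for the $\ell_2$-error at sparsity levels above
$$k_\circ=\frac n{L\,(2u_1)^{16}}.$$
For $1\le\kappa\le p$, there is a normalized sign matrix $B_\kappa$ with unit columns and at most $C\kappa L$ rows such that $\frac12\|\gamma\|_2\le\|B_\kappa\gamma\|_2\le2\|\gamma\|_2$ for all $\kappa$-sparse $\gamma$ [BDDW08]. Let $D$ be the number of $\kappa\in\{1,2,4,\dots\}$ with $k_\circ<\kappa<2s$. For each of them, include the block $B_\kappa/\sqrt{2D}$.

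These blocks use at most $CsL\le n/2$ rows, and they contribute at most $1/2$ to the squared norm of a column. Moreover $D\le CM$, because
$$\log(s/k_\circ)=16\log R+16\log(2u_s)-u_s\le16\log R+C .$$

After padding with zero rows we obtain a design, which we call the *weighted design*. For $k\le s$ and $r\in\mathbb R^n$, define
$$\Phi_k(r)=42\sqrt{ML}\,\|r\|_\sharp+\sqrt{M/k}\;\|r_{[k]}\|_2 .$$
Here $r_{[k]}=0$ if $k\le k_\circ$. Otherwise $r_{[k]}$ is the restriction of $r$ to the rows of the dense block with $k\le\kappa<2k$.

**Proposition 1 (Uncertainty Principle at All Scales)** — *Let $X$ be the weighted design. For all $k\le s$, all $S$ with $|S|\le k$, and all $\gamma\in\mathbb R^p$,*
$$\|\gamma_S\|_1\le42\,k\sqrt{ML}\,\|X\gamma\|_\sharp+\tfrac14\|\gamma\|_1, \tag{3}$$
$$\|\gamma\|_2\le C\big(\sqrt k\,\Phi_k(X\gamma)+\|\gamma\|_1/\sqrt k\big). \tag{4}$$

**Proof** — Choose $w\in\Omega$ with $4w\le u_k<8w$, so that $k\le k_w$. Let $0\le a\le\min(\log_2k,e^{w/2})$. Put $t_a=\lfloor2^{-a}k\rfloor\ge2^{-a-1}k$, and let $T_a$ index the $t_a$ largest entries of $\gamma$. Write $d=d_{w,a}$.

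In the block $(w,a)$ we have $|\Gamma(T_a)|\le t_ad\le n$. Lemma 2 and (2) give
$$\|\gamma_{T_a}\|_1\le\frac{t_a}{x_{w,a}}\sqrt{\log\frac{en}{t_ad}}\;\|X\gamma\|_\sharp+4\varepsilon_a\|\gamma\|_1 .$$
Since $t_ad\ge2^{-a}kL/w$ and $d\le 3L/(\varepsilon_aw)$,
$$\log\frac{en}{t_ad}\le1+u_k+a+\log w\le9w(1+a),\qquad x_{w,a}^{-2}\le192\,(1+a)^32^{a/2}\,\frac{ML}w .$$
The factor $w$ cancels in the product, and we obtain
$$\|\gamma_{T_a}\|_1\le42\sqrt{ML}\;t_a(1+a)^22^{a/4}\|X\gamma\|_\sharp+\frac{2^{-a/2}}{4(1+a)}\|\gamma\|_1. \tag{5}$$
The case $a=0$ proves (3).

Suppose that $k\le k_\circ$. Then $e^{w/2}>e^{u_k/16}\ge2u_1\ge\log_2k$, so (5) holds for all $a\le\log_2k$. At most $2t_a$ entries of $\gamma$ have rank in $[t_a,t_{a-1})$, and each is at most $\|\gamma_{T_a}\|_1/t_a$ in magnitude. The entries of rank at least $k$ have sum of squares at most $\|\gamma\|_1^2/k$. Thus
$$\begin{aligned}\|\gamma\|_2^2&\le\frac{\|\gamma\|_1^2}k+2\sum_{1\le a\le\log_2k}\frac{\|\gamma_{T_a}\|_1^2}{t_a}\\&\le CkML\,\|X\gamma\|_\sharp^2\sum_{a\ge0}\frac{(1+a)^4}{2^{a/2}}+C\,\frac{\|\gamma\|_1^2}k\sum_{a\ge0}\frac1{(1+a)^2},\end{aligned}$$
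which gives (4).

Suppose now that $k>k_\circ$. Cut the indices, by decreasing magnitude, into consecutive sets $U_0,U_1,\dots$ of size $k$. Then $\sum_{l\ge1}\|\gamma_{U_l}\|_2\le\|\gamma\|_1/\sqrt k$. For the dense block with $k\le\kappa<2k$,
$$\|\gamma\|_2\le2\|B_\kappa\gamma_{U_0}\|_2+\sum_{l\ge1}\|\gamma_{U_l}\|_2\le2\|B_\kappa\gamma\|_2+5\|\gamma\|_1/\sqrt k .$$
Since $\|B_\kappa\gamma\|_2=\sqrt{2D}\,\|(X\gamma)_{[k]}\|_2$ and $D\le CM$, we get (4) again. □

## 3 Sorted Bound on the Noise

The norm (2) of the noise can be controlled from the marginals alone. Similar bounds on ordered Gaussian variables are used in [BLT18].

**Lemma 3 (Sorted Bound)** — *Let $z\in\mathbb R^N$ have $\mathcal N(0,\sigma^2)$ marginals. Then $\mathbb E\|z\|_\sharp^2\le6\sigma^2$. For $0<\eta<1$ and*
$$\Lambda=2\sigma\sqrt{\log(e/\eta)},$$
*we have $\mathbb P(\|z\|_\sharp\le\Lambda)\ge1-\eta$.*

**Proof** — The variable $\mathcal E=\frac1N\sum_i\exp(z_i^2/4\sigma^2)$ is at least $1$ and has mean $\sqrt2$. By Jensen's inequality,
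$$\Big(\frac{z_1^*+\dots+z_m^*}m\Big)^2\le4\sigma^2\log\frac{N\mathcal E}m\le4\sigma^2\max(1,\log\mathcal E)\,\log\frac{eN}m .$$
Hence $\|z\|_\sharp^2\le4\sigma^2\max(1,\log\mathcal E)$. The mean of the right side is at most $4\sigma^2(1+\log\sqrt2)\le6\sigma^2$. The second claim is Markov's inequality for $\mathcal E$. □

The vector $z_{[k]}$ has at most $CkL$ entries. It follows that, for every law in $\mathcal Z$,
$$\mathbb E\,\Phi_k(z)^2\le C\sigma^2ML. \tag{6}$$

## 4 Oracle Inequalities for the Weighted Design

We first use a lasso whose loss is a seminorm of the residual. Such estimators are analyzed for general norms by H. Petersen and P. Jung [PJ20], and the next lemma is a form of their result.

**Lemma 4** — *Let $\Phi$ be a seminorm such that $\|\gamma_S\|_1\le k\,\Phi(X\gamma)+\frac14\|\gamma\|_1$ for all $\gamma$ and all $|S|\le k$. Let*
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\big\{4k\,\Phi(y-X\beta)+\|\beta\|_1\big\}. \tag{7}$$
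*Then $\gamma=\hat\beta-\beta^\star$ satisfies, for all $|S|\le k$,*
$$\|\gamma\|_1+4k\,\Phi(X\gamma)\le16k\,\Phi(z)+4\|\beta^\star_{S^c}\|_1 .$$

**Proof** — The triangle inequality and the hypothesis give
$$\|\hat\beta\|_1-\|\beta^\star\|_1\ge\|\gamma\|_1-2\|\gamma_S\|_1-2\|\beta^\star_{S^c}\|_1\ge\tfrac12\|\gamma\|_1-2k\,\Phi(X\gamma)-2\|\beta^\star_{S^c}\|_1. \tag{8}$$
By (7), the left side is at most $4k\Phi(z)-4k\Phi(z-X\gamma)\le8k\Phi(z)-4k\Phi(X\gamma)$. Rearranging gives the claim. □

**Theorem 3 (Known Sparsity)** — *Let $X$ be the weighted design, let $k\le s$, and let $\hat\beta$ be given by (7) with $\Phi=\Phi_k$. For every $\beta^\star\in\mathbb R^p$, every $|S|\le k$, every law in $\mathcal Z$ and $q\in\{1,2\}$,*
$$\mathbb E\|\hat\beta-\beta^\star\|_q^2\le C\,k^{2/q}\Big(\sigma^2M\log p+\frac{\|\beta^\star_{S^c}\|_1^2}{k^2}\Big).$$

**Proof** — By (3), Lemma 4 applies. Together with (4), it gives
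$$\|\hat\beta-\beta^\star\|_q\le Ck^{1/q}\big(\Phi_k(z)+\|\beta^\star_{S^c}\|_1/k\big).$$
Square this inequality and use (6). □

Taking for $S$ the support of a $k$-sparse target gives $\Pi_q(X)\le CM$. This is the upper bound of Theorem 1.

The estimator (7) needs $k$ but not $\sigma$. When $\sigma$ is known, one linear program handles every $k$:
$$\check\beta\in\arg\min_{\beta\in\mathbb R^p}\|\beta\|_1\quad\text{s.t.}\quad\|y-X\beta\|_\sharp\le\Lambda .$$

**Theorem 4 (Unknown Sparsity)** — *Let $X$ be the weighted design. For every $\beta^\star\in\mathbb R^p$ and every law in $\mathcal Z$, the following hold with probability at least $1-\eta$, for all $k\le s$ and all $|S|\le k$.*

1. *$\|\check\beta-\beta^\star\|_1\le336\,k\Lambda\sqrt{ML}+4\|\beta^\star_{S^c}\|_1$.*
2. *If $k\le k_\circ$, then $\|\check\beta-\beta^\star\|_2\le C\big(\Lambda\sqrt{kML}+\|\beta^\star_{S^c}\|_1/\sqrt k\big)$.*
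3. *If $\beta^\star$ has support $S$ and $\min_{j\in S}|\beta_j^\star|\ge\tau>0$, then $\hat S=\{j:|\check\beta_j|\ge\tau/2\}$ satisfies $|\hat S\triangle S|\le672\,k\Lambda\sqrt{ML}/\tau$.*

**Proof** — By Lemma 3, the target is feasible with probability at least $1-\eta$. On this event $\|\check\beta\|_1\le\|\beta^\star\|_1$, and $\gamma=\check\beta-\beta^\star$ satisfies $\|X\gamma\|_\sharp\le2\Lambda$. Inequality (8) holds for any vector in place of $\hat\beta$. With $\Phi=42\sqrt{ML}\,\|\cdot\|_\sharp$, it gives the first claim. The second follows from (4). For the third, every $j\in\hat S\triangle S$ has $|\gamma_j|\ge\tau/2$. □

## 5 Lower Bound for Every Design

Let $X$ be an arbitrary design. By scaling, we take $\sigma=1$ in the lemmas and proofs of this section.

The argument has three steps. A random target whose responses are sub-Gaussian row by row can be imitated by the noise. Such a target arises as the difference of two sparse vectors with the same rounded responses, provided the rounding has small entropy. Finally, each entry of $X$ contributes to this entropy essentially at a bounded number of scales, out of about $M$.

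The first step follows the idea of symmetrization for arbitrarily varying channels [CN88].

**Lemma 5 (Decoy)** — *Let $\beta,\tilde\beta$ be independent with the same law on a finite set $\Theta$, and assume $\mathbb E\exp((X\beta)_i^2)\le e$ for all $i$. There is a noise law $P\in\mathcal Z$ such that, for every estimator $\hat\beta$, every pseudo-metric $\Delta$ and every $\delta>0$,*
$$\max_{\beta^\star\in\Theta}\mathbb P\big(\Delta(\hat\beta,\beta^\star)\ge\delta/2\big)\ge\tfrac18\,\mathbb P\big(\Delta(\beta,\tilde\beta)\ge\delta\big).$$

**Proof** — Let $g\sim\mathcal N(0,I_n/2)$ be independent of $(\beta,\tilde\beta)$, and put $\zeta=X\tilde\beta+g$. Let $\varphi$ be the standard normal density. Since $(x-u)^2\ge x^2/2-u^2$, the density $f_i$ of $\zeta_i$ satisfies $f_i\le\sqrt2\,e\,\varphi\le4\varphi$. Hence
$$P=\frac14\,\mathrm{Law}(\zeta)+\frac34\bigotimes_{i=1}^n\frac{4\varphi-f_i}3$$
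is a probability law, and each of its marginals has density $\varphi$.

Take $\beta$ as a random target. With probability $1/4$ the noise comes from the first component, and then $y=X\beta+X\tilde\beta+g$. In that case $(\beta,y)$ and $(\tilde\beta,y)$ have the same law. If $\Delta(\beta,\tilde\beta)\ge\delta$, the estimate is at distance at least $\delta/2$ from one of the two vectors. The average over $\Theta$ of the error probability is therefore at least $\frac14\cdot\frac12\,\mathbb P(\Delta(\beta,\tilde\beta)\ge\delta)$. □

The second step adapts the entropy method of discrepancy theory [Bec81, Spe85]. We write $H$ for the Shannon entropy, and
$$\chi(x)=\min(x^4,1/x)\le1,\qquad\chi(0)=0 .$$

**Lemma 6 (Entropy of One Row)** — *Let $V=\sum_lY_l$ be a finite sum of independent, symmetric, finitely valued variables, with $\mathbb EV^2\le v$ and $v>0$. Put $\theta=\sqrt{\max(1,\log(1/v))}$. Let $W=0$ if $|V|\le\theta$, and otherwise let $W$ be the integer obtained by rounding $V$ toward zero. Then $\mathbb E\,e^{(V-W)^2}\le e$, and*
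$$H(W)\le\begin{cases}C\sqrt v&\text{if }v\ge1/e,\\ Cv^2+C\sum_l\mathbb E\big[Y_l^2\,\chi(|Y_l|/\theta)\big]&\text{if }v<1/e.\end{cases}$$

**Proof** — We have $|V-W|\le\min(|V|,\theta)$. If $v\ge1/e$, then $\theta=1$ and the first claim is clear. If $v<1/e$, use $e^x\le1+xe^{\theta^2}$ on $[0,\theta^2]$ to get $\mathbb Ee^{(V-W)^2}\le1+ve^{\theta^2}=2$.

For $0<\alpha\le1/2$, consider the law on $\mathbb Z$ with mass $1-\alpha$ at $0$ and mass $\alpha2^{-|j|-1}$ at $j\ne0$. Bounding the entropy by the cross-entropy with this law gives
$$H(W)\le2\alpha+\mathbb E\big[(\log(1/\alpha)+2|V|)\,\mathbf 1_{|V|>\theta}\big].$$
For $v\ge1/e$, the choice $\alpha=1/2$ proves the claim. For $v<1/e$, the choice $\alpha=v^2$ gives
$$H(W)\le2v^2+4\,\mathbb E\big[\theta|V|\,\mathbf 1_{|V|>\theta}\big].$$

Put $\bar Y_l=Y_l\mathbf 1_{|Y_l|\le\theta}$ and $\bar V=\sum_l\bar Y_l$. One of $|\bar V|$ and $|V-\bar V|$ is at least $|V|/2$, so
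$$\theta|V|\,\mathbf 1_{|V|>\theta}\le2\theta\sum_l|Y_l|\,\mathbf 1_{|Y_l|>\theta}+64\,\bar V^6/\theta^4 .$$
By symmetry and independence,
$$\mathbb E\bar V^6\le\sum_l\mathbb E\bar Y_l^6+15v\sum_l\mathbb E\bar Y_l^4+15v^3\le\sum_l\mathbb E\bar Y_l^6+30\,\theta^2v^2 .$$
To conclude, note that $x^2\chi(|x|/\theta)$ equals $\theta|x|$ for $|x|>\theta$ and $x^6/\theta^4$ for $|x|\le\theta$. □

We now apply this lemma to every row. Fix an integer $1\le k\le s/2$ and an amplitude $\tau>0$. Choose disjoint sets $I_1,\dots,I_k\subset\{1,\dots,p\}$, each of size $\lfloor p/k\rfloor\ge p/(2k)\ge\sqrt p$. Let $J_l$ be uniform on $I_l$ and let $\epsilon_l$ be a uniform sign, all independent. With $(e_j)$ the canonical basis, set
$$\xi=\tau\sum_{l=1}^k\epsilon_l\,e_{J_l},\qquad\mu_i=\frac1n+\frac2p\sum_{j=1}^pX_{ij}^2,\qquad v_i=k\tau^2\mu_i .$$
Then $\sum_i\mu_i\le3$ and $\mathbb E(X\xi)_i^2\le v_i$. Let $\theta_i$ and $W_i$ be given by Lemma 6 for $V=(X\xi)_i$ and $v=v_i$, and let $\mathbf W=(W_1,\dots,W_n)$. By subadditivity of entropy,
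$$H(\mathbf W)\le Ck\tau^2\big(h_1(k)+h_2(k)\big), \tag{9}$$
where
$$h_1(k)=\sum_i\mu_i\min\big(v_i,v_i^{-1/2}\big),\qquad h_2(k)=\frac1p\sum_{i:\,v_i<1/e}\ \sum_jX_{ij}^2\,\chi\Big(\frac{\tau|X_{ij}|}{\theta_i}\Big).$$
Each $v_i$ is proportional to $k$, and $\sum_{i,j}X_{ij}^2\le p$. Therefore, for every fixed $\tau$,
$$\sum_{k\text{ a power of }2}h_1(k)\le C,\qquad h_2(k)\le1. \tag{10}$$

**Lemma 7 (Small Entropy Forces Large Error)** — *Suppose that $H(\mathbf W)\le kL/8$. Then there are a law $P\in\mathcal Z$ and a finite set $\Theta$ of $2k$-sparse vectors, with nonzero entries at least $\tau/2$ in magnitude, with the following property. For every estimator and $q\in\{1,2\}$, each of the events*
$$\|\hat\beta-\beta^\star\|_q\ge\frac\tau4\Big(\frac k8\Big)^{1/q},\qquad|\operatorname{supp}\hat\beta\,\triangle\operatorname{supp}\beta^\star|\ge\frac k{16}$$
*has probability at least $1/64$ for some $\beta^\star\in\Theta$. In particular, $\Pi_q(X)\ge c\tau^2/L$.*

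**Proof** — Conditionally on $\mathbf W$, draw an independent copy $\xi'$ of $\xi$, with indices $J_l'$. Put $\beta=(\xi-\xi')/2$, and let $\Theta$ be its set of values. These vectors have the required sparsity and magnitudes. We have
$$X\beta=\tfrac12(X\xi-\mathbf W)-\tfrac12(X\xi'-\mathbf W),$$
and $(\xi',\mathbf W)$ has the same law as $(\xi,\mathbf W)$. By convexity and Lemma 6, $\mathbb E\exp((X\beta)_i^2)\le e$ for all $i$.

Since the $J_l$ are independent, their mutual informations satisfy
$$\sum_lI(J_l;J_l')\le\sum_lI(J_l;\mathbf W)\le H(\mathbf W).$$
By (1), $p$ is large, and Fano's inequality gives
$$\frac1k\sum_l\mathbb P(J_l=J'_l)\le\frac{L/8+\log2}{L/2}\le\frac12 .$$

Let $\tilde\beta$ be an independent copy of $\beta$, with indices $\tilde J_l,\tilde J_l'$. Let $Z$ count the $l$ with $J_l\notin\{J_l',\tilde J_l,\tilde J_l'\}$. Then $\mathbb EZ\ge k(1/2-2/\sqrt p)\ge k/4$ and $Z\le k$, so $\mathbb P(Z\ge k/8)\ge1/8$. For each counted $l$ we have $|\beta_{J_l}|=\tau/2$ and $\tilde\beta_{J_l}=0$. It remains to apply Lemma 5 to the $\ell_q$-distance and to the size of the symmetric difference of supports. □

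The third step finds a scale $k$ at which the entropy is small.

**Theorem 5 (Lower Bound)** — *For every design there are $k\le s$, a law $P\in\mathcal Z$, and a finite set $\Theta$ of $k$-sparse vectors, with nonzero entries at least $c\sigma\sqrt{ML}$ in magnitude, with the following property. For every estimator, even one that knows $k$ and $P$, and for $q\in\{1,2\}$, each of the events*
$$\|\hat\beta-\beta^\star\|_q\ge c\,\sigma k^{1/q}\sqrt{ML},\qquad|\operatorname{supp}\hat\beta\,\triangle\operatorname{supp}\beta^\star|\ge k/32$$
*has probability at least $1/64$ for some $\beta^\star\in\Theta$.*

**Proof** — Let $\bar s$ be the largest power of two not exceeding $s/2$, and let $b=\lceil2u_s\rceil$. Then
$$\log_2\frac n{\bar sL}\le\frac{u_s}{\log2}+2\le b\le3u_s .$$
Consider the scales $k_m=\bar s\,2^{-b(2^m-1)}$ for $m\ge0$, and let $m_0\ge1$ be the first index with $k_{m_0}<1$. We have
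$$b\,2^{m_0}>b+\log_2\bar s\ge\log_2(n/L)\ge u_1 .$$
Hence $2^{m_0}>R/3$, and so $m_0\ge M/3$.

Assume first that $\tau^2\ge L$. Fix a row $i$, and let $\lambda_m$ be the value of $\log_2(1/v_i)$ at $k=k_m$. Then $\lambda_m=\lambda_0+b(2^m-1)$. Since $\mu_i\ge1/n$, we have $\lambda_0\le b$, and therefore $\lambda_{m+1}\ge2\lambda_m$. Along the scales at which $v_i<1/e$, the threshold $\theta_i$ thus grows by a factor at least $\sqrt2$ at each step. The sum of $\chi(\tau|X_{ij}|/\theta_i)$ over these scales is then at most $C$, whatever the value of $X_{ij}$. Summing over $i$ and $j$ gives
$$\sum_{m<m_0}h_2(k_m)\le C .$$

By (9) and (10), there is a numerical constant $C_1\ge1$ with two properties:

- if $\tau^2\ge L$, then $H(\mathbf W)\le C_1k_m\tau^2/m_0$ at some scale $k_m$ with $m<m_0$;
- for every $\tau$, we have $H(\mathbf W)\le C_1k_0\tau^2$ at the scale $k_0$.

Put $c_1=1/(8C_1)$. If $c_1m_0\ge1$, take $\tau^2=c_1m_0L$ and use the first property. Otherwise take $\tau^2=c_1L$ and use the second. In both cases Lemma 7 applies, with $\tau^2\ge c_1^2ML/3$. The theorem follows, with $k$ equal to twice the selected scale. □

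This gives $\Pi_q(X)\ge cM$ and completes the proof of Theorem 1.

## 6 Unweighted Graphs and Restricted Isometries

We start with a counting bound on the degree.

**Lemma 8** — *There is a numerical constant $c_2>0$ such that every graph design with $d\le c_2L/u_s$ has infinite minimax risk on $s$-sparse vectors, under any noise law.*

**Proof** — A sum of $s$ columns of $A$ takes at most $\binom{n+sd}{sd}$ values. The function $x\mapsto x\log(e+en/x)$ is increasing. For $c_2$ small, this yields
$$\log\binom{n+sd}{sd}\le sd\log\Big(e+\frac{en}{sd}\Big)\le c_2\Big(3+\log\frac1{c_2}\Big)sL<\frac{sL}2\le\log\binom ps .$$
So two distinct sets of $s$ columns have the same sum. Arbitrarily large multiples of their indicator vectors cannot be distinguished. □

**Proof of Theorem 2** — *Lower bound.* Take $\sigma=1$. By Lemma 8 we may assume $d>c_2L/u_s$. All nonzero entries of $X$ now have the same size, so we can use every power of two $k\le s/2$. There are at least $\frac12\log s$ of them.

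For a fixed row, the values of $\theta_i^2$ at the scales with $v_i<1/e$ exceed $1$ and are spaced by $\log2$. Hence
$$\sum_{k}h_2(k)\le\sum_{j\ge0}\min\Big(1,\frac{(\tau^2/d)^2}{(1+j\log2)^2}\Big)\le C\Big(1+\frac{\tau^2}d\Big).$$
By (9) and (10), some scale satisfies
$$H(\mathbf W)\le\frac{Ck\tau^2}{\log s}\Big(1+\frac{\tau^2u_s}{c_2L}\Big).$$
Take $\tau^2=c_3L\sqrt{(\log s)/u_s}$. The right side is at most $CkL(c_3+c_3^2/c_2)$, which is below $kL/8$ for a small constant $c_3$. Lemma 7 gives $\Pi_q(X)\ge c\sqrt{R-1}$. Since also $\Pi_q(X)\ge c$ by Theorem 1, we get $\Pi_q(X)\ge c\sqrt R$.

*Upper bound.* Put $w=\sqrt{u_1u_s}\in[u_s,L]$, and consider
$$G_0=G\big(2s,\tfrac1{16},\tfrac{u_s}2\big),\qquad G_m=G\big(2se^{-mw},\tfrac1{16},w\big)\quad\text{for }1\le m\le\frac{\log s}w .$$
Let $d_m$ be the degree of $G_m$ and $N_m$ its number of right vertices. Stack sixteen copies of $G_0$ and one copy of each other graph. The number of rows is at most $Cne^{-u_s/2}+CsL\le n$, and we pad with zero rows.

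We have $64L/u_s\le d_0\le96L/u_s$ and $\sum_{m\ge1}d_m\le48L(\log s)/w^2\le d_0$. The total degree $d$ is thus at most $17d_0$. Every set $T$ of size at most $s$ has at least $15d_0|T|\ge\frac78d|T|$ neighbors, so the graph is an $(s,1/8)$-unbalanced expander. Let $X$ be its graph design.

Given $k\le s$, take $m=\lfloor\log(s/k)/w\rfloor$, so that $k\le se^{-mw}<ke^w$. Then $G_m$ is a $(2k,1/16)$-unbalanced expander, and $1\le N_m/(kd_m)\le Ce^{2w}$. Let $r_{(m)}\in\mathbb R^{N_m}$ be the restriction of $r$ to the rows of one copy of $G_m$. By Lemma 2, the hypothesis of Lemma 4 holds with
$$\Phi(r)=C\sqrt{dw}\;\|r_{(m)}\|_\sharp .$$
Lemma 3 gives $\mathbb E\Phi(z)^2\le C\sigma^2dw\le C\sigma^2L\sqrt R$. By Lemma 4, $\Pi_1(X)\le C\sqrt R$. □

For the most familiar designs, jointly Gaussian noise already produces a larger loss. The counting argument in the first part below is that of V. Chandar [Cha10].

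**Proposition 2 (Familiar Designs)** — *The following bounds hold for $q\in\{1,2\}$, even if $\mathcal Z$ is restricted to jointly Gaussian laws.*

1. *If $p\ge ns$ and $\|X\gamma\|_2^2\le2\|\gamma\|_2^2$ for all $s$-sparse $\gamma$, then $\Pi_q(X)\ge s/(2\log p)$.*
2. *If $X$ is a graph design with $d\le n^{1/3}$ and all right degrees at most $2pd/n$, then $\Pi_q(X)\ge cR$.*

**Proof** — For the first claim, no row has $s$ entries with $X_{ij}^2>2/s$, since their sign vector would violate the hypothesis. As $p\ge ns$, some column $X_j$ has no such entry. Take $z=\sigma\sqrt{s/2}\,gX_j+z'$, where $g$ is standard normal and $z'$ is independent Gaussian noise that brings each variance up to $\sigma^2$. For $\beta^\star=\vartheta e_j$, the data are a randomized function of $\vartheta+\sigma\sqrt{s/2}\,g$. The minimax squared error for $\vartheta\in\mathbb R$ is therefore at least $\sigma^2s/2$.

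For the second claim, each left vertex shares a neighbor with at most $2pd^2/n$ left vertices, itself included. A greedy choice gives $Q\ge n/(2d^2)\ge n^{1/3}/2$ columns with disjoint supports. Let the noise be constant on each of these supports, and independent otherwise. For a $1$-sparse target carried by these columns, we obtain the Gaussian sequence model in dimension $Q$ with variance $d\sigma^2$. By Fano's inequality, its minimax risk is at least $c\sigma^2d\log n$. By Lemma 8 we may assume $d>c_2L/u_s$, and then $\Pi_q(X)\ge c(\log n)/u_s\ge cR$. □

In particular, on nearly right-regular graphs no estimator avoids the noise level $\sigma\sqrt{d\log n}$. Up to a constant, this is the threshold of [dC10] in our normalization.
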